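# An Elementary Proof of the Stabilization Theorem for Affine Behaviors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wieringa, Padoan, Dörfler and Eising recently characterized the discrete-time, time-invariant, complete affine systems that can be made offset stable by a regular interconnection. The to-be-controlled variables must be detectable from the control variables, and their behavior must be offset stabilizable. Under these conditions a linear controller is enough, and an affine controller can place the equilibrium. Their proof reduces the statement to the linear stabilization theorem of Belur and Trentelman. This paper gives a direct proof that assumes only the Smith form and the root criterion for scalar recursions. The controller is a product of two polynomial matrices, one for each hypothesis, and a single identity yields regularity, stability and equilibrium placement. The converse follows by cutting a signal into its past and its future. Under the same conditions, the proof also shows that the assignable equilibria are exactly the constant trajectories of the to-be-controlled variables.

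## I. Introduction

In behavioral control, a controller is a set of additional laws imposed on some of the variables of a plant [1], [2]. The interconnection is called *regular* when these laws are independent of those of the plant. Stabilization of linear systems by regular interconnection was settled by Willems [2] when the controller acts on all variables, and by Belur and Trentelman [3] when it acts on only some of them. Building on the theory of affine behaviors in [4], Wieringa, Padoan, Dörfler and Eising [5, Theorem V.6] obtained the affine version, which is the subject of this paper.

The known route to that theorem has several layers. In [5], stability, stabilizability, detectability and regularity are each transferred to the linear *difference behavior*, and [3, Theorem 6] is invoked in both directions. That result, formulated for differential systems, rests in turn on a characterization of all regularly implementable behaviors in terms of the hidden behavior and the controllable part of the plant. There are also algebraic approaches to the linear problem. Blumthaler [6] treats partial interconnection with the injective cogenerator quotient signal modules of [7], and Borisevich [8, Chapter 6] revisits regular implementability through modules of equations. These theories answer more general questions, and the stabilization theorem can be proved without them.

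Our ingredients are classical. The first is an observer equation of the kind studied by Valcher and Willems [9]. The second is the splitting of a behavior into free and autonomous coordinates [1], which underlies stabilization in [2]. Combining them is in the spirit of the separation principle. The use of a full row rank closed loop to vary the offset of the controller comes from [5]. Our converse draws on the view of regularity as compatibility of pasts and futures (cf. [10]). The simplification comes from giving the observer a *scalar* denominator. This commutes with the change of coordinates, so the two constructions can be carried out independently and then multiplied.

*Contributions.* For discrete-time, time-invariant, complete affine systems, we obtain the following.

1. We prove [5, Theorem V.6] in full, using no implementability theorem, no linear stabilization theorem, no rank test for stabilizability, and no lemma of [5].
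2. Under its detectability and stabilizability hypotheses, we give a formula for a family of regular stabilizing controllers, one of which is linear.
3. Under the same hypotheses, we show that every constant trajectory of the to-be-controlled variables can be made the equilibrium. In [5], it must be accompanied by a constant trajectory of the control variables.

*Notation.* Signals are maps $\mathbb Z\to\mathbb R^n$, the shift is $(\sigma z)(t)=z(t+1)$, and all limits are for $t\to+\infty$. Vectors are identified with constant signals. A real polynomial matrix $M$ acts on signals as $M(\sigma)$. This operator preserves convergence to zero and sends a constant $\eta$ to $M(1)\eta$. It is bijective if $M$ is *unimodular*, that is, has a polynomial inverse. We write $\ker_\eta M(\sigma):=\{z: M(\sigma)z=\eta\}$. Ranks are taken over $\mathbb R(\xi)$, and a matrix without rows has full row rank. A polynomial is *Schur* if it is nonzero and its roots lie in the open unit disk.

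## II. Behavioral preliminaries

We adopt the definitions of [5]. The class $\mathcal A^n$ consists of the nonempty affine sets $\mathcal B\subseteq(\mathbb R^n)^{\mathbb Z}$ with $\sigma\mathcal B=\mathcal B$ that are *complete*: for some $L$, a signal lies in $\mathcal B$ whenever it agrees on each window $[t,t+L]$ with some element of $\mathcal B$. The linear members form the class $\mathcal L^n$. Given a constant $\bar w\in\mathcal B$, we call $\mathcal B$

- *$\bar w$-stable* if $w\to\bar w$ for every $w\in\mathcal B$;
- *$\bar w$-stabilizable* if every $w\in\mathcal B$ agrees on $t\le0$ with some $\tilde w\in\mathcal B$ such that $\tilde w\to\bar w$.

The terms *offset stable* and *offset stabilizable* mean that the property holds for some constant $\bar w\in\mathcal B$.

A set of components is *free* in $\mathcal B$ if the projection of $\mathcal B$ onto them contains every signal. The largest size of a free set is $\boldsymbol m(\mathcal B)$, and $\boldsymbol p(\mathcal B):=n-\boldsymbol m(\mathcal B)$.

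A plant $\mathcal B\in\mathcal A^{q+k}$ has trajectories $(w,c)$, with $q$ to-be-controlled variables $w$ and $k$ control variables $c$. Its projection onto $w$ is $\pi_w(\mathcal B)$. It is *detectable* if $w_1-w_2\to0$ whenever $(w_1,c),(w_2,c)\in\mathcal B$. For a controller $\mathcal C\in\mathcal A^k$, put

$$\mathcal B\Join\mathcal C:=\{(w,c)\in\mathcal B: c\in\mathcal C\},\qquad \mathcal B\Vert\mathcal C:=\pi_w(\mathcal B\Join\mathcal C).$$

The interconnection is *regular* if $\mathcal B\Join\mathcal C\neq\varnothing$ and

$$\boldsymbol m(\mathcal B\Join\mathcal C)=\boldsymbol m(\mathcal B)-\boldsymbol p(\mathcal C).$$

A reference $\mathcal R\in\mathcal A^q$ is *regularly $\mathcal M$-implementable* if $\mathcal R=\mathcal B\Vert\mathcal C$ for a regular interconnection with some $\mathcal C$ in the class $\mathcal M$.

By a convention of [5], the case $q=0$ stands for *full interconnection*, with $\pi_w(\mathcal B)=\mathcal B$ and $\mathcal B\Vert\mathcal C=\mathcal B\cap\mathcal C$. This is the ordinary problem for the detectable plant $\{(c,c):c\in\mathcal B\}$. Indeed, duplicating variables does not change $\boldsymbol m$, because a free set cannot contain both copies of a variable. This case therefore needs no separate treatment.

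The following plant will serve as a running illustration.

**Example II.1.** Let $\mathcal B\in\mathcal A^{2+1}$ be given by

$$\sigma w_1=2w_1+w_2,\qquad \sigma c=c+3w_1+2w_2-1.$$

The second equation can always be solved for $c$, so the first alone describes $\pi_w(\mathcal B)$. Its constant trajectories are $(\alpha,-\alpha)$ with $\alpha\in\mathbb R$. Only $\alpha=1$ is compatible with a constant $c$. $\Box$

We consider two problems for a plant $\mathcal B\in\mathcal A^{q+k}$:

1. Decide whether a regular interconnection, with a linear or an affine controller, can make $\mathcal B\Vert\mathcal C$ offset stable.
2. If it can, determine which equilibria are attainable.

Two textbook facts are used without proof (see e.g. [1]).

- **Smith form.** For every polynomial matrix $M$ there are unimodular $U,V$ with $UM=SV$, where $S$ is rectangular diagonal and its nonzero diagonal entries come first. In particular, $UM$ consists of a block of full row rank followed by zero rows.
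- **Root criterion.** For $d\in\mathbb R[\xi]$, all solutions of $d(\sigma)x=0$ tend to zero if and only if $d$ is Schur.

## III. Regular interconnections

This section collects standard facts about difference equations (cf. [1], [4]). Their short proofs are included, with all others, in the Appendix. The first fact is that independent equations can be solved both forward and backward in time.

**Lemma III.1.** Let $G$ be a polynomial matrix of full row rank. There is an integer $N$ with the following property. Split any signal as $e=e_-+e_+$, where $e_-$ vanishes for $t>N$ and $e_+$ vanishes for $t\le N$. Then there are signals $v_\pm$ such that

$$G(\sigma)v_\pm=e_\pm,\qquad v_+(t)=0\ \text{ for } t\le0,\qquad v_-(t)=0\ \text{ for all large } t.$$

In particular, $G(\sigma)$ is surjective.

Surjectivity holds in particular for any nonzero polynomial row. With this, the definitions of Section II translate into matrix terms.

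**Lemma III.2 (Representations).**

(i) The members of $\mathcal A^n$ are exactly the nonempty sets $\ker_\eta R(\sigma)$. For such a set, $\boldsymbol p=\operatorname{rank}R$, and $R$ can be chosen of full row rank.

(ii) If $\mathcal B\in\mathcal A^{q+k}$, then $\pi_w(\mathcal B)\in\mathcal A^q$.

(iii) Let $\mathcal B=\ker_\eta R(\sigma)$ and $\mathcal C=\ker_\zeta C(\sigma)$, where $R=[R_1\ \ R_2]$ and $C$ have full row rank. Their interconnection is regular if and only if

$$G:=\begin{bmatrix}R_1&R_2\\0&C\end{bmatrix}\tag{1}$$

has full row rank.

From now on, the plant is written as $R_1(\sigma)w+R_2(\sigma)c=\eta$, with $R=[R_1\ \ R_2]$ of full row rank.

## IV. Existence of stabilizing controllers

We first extract one polynomial matrix from detectability and one from stabilizability. Their product will be the controller.

### A. Consequences of the two hypotheses

Detectability means that $c$ determines $w$ up to a decaying error. A single scalar polynomial annihilates all such errors.

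**Lemma IV.1 (Observer equation).** If $\mathcal B\in\mathcal A^{q+k}$ is detectable, then there are a Schur $s\in\mathbb R[\xi]$, a matrix $H\in\mathbb R^{q\times k}[\xi]$ and $h\in\mathbb R^q$ such that

$$s(\sigma)w=H(\sigma)c+h\qquad\text{for all }(w,c)\in\mathcal B.\tag{2}$$

Stabilizability provides a signal that can be chosen at will and that determines $w$ asymptotically.

**Lemma IV.2 (Free coordinates).** If $\mathcal P\in\mathcal A^q$ is offset stabilizable, then there are $m\ge0$ and $E\in\mathbb R^{m\times q}[\xi]$ such that

(i) $E(\sigma)$ maps $\mathcal P$ onto $(\mathbb R^m)^{\mathbb Z}$, and every constant is the image of a constant trajectory of $\mathcal P$;

(ii) if $w,w'\in\mathcal P$ and $E(\sigma)(w-w')\to0$, then $w-w'\to0$.

Each lemma follows from one application of the Smith form.

**Example IV.3 (ctd.).** In Example II.1, substituting $w_2=(\sigma-2)w_1$ gives $(2\sigma-1)w_1=(\sigma-1)c+1$. For this plant and $\mathcal P=\pi_w(\mathcal B)$, we can take

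$$s=2\xi-1,\qquad H=(\xi-1)\begin{bmatrix}1\\ \xi-2\end{bmatrix},\qquad h=\begin{bmatrix}1\\-1\end{bmatrix},\qquad E=\begin{bmatrix}1&0\end{bmatrix}.\qquad\Box$$

### B. Linear and affine controllers

Suppose that $\mathcal B$ is detectable and $\mathcal P=\pi_w(\mathcal B)$ is offset stabilizable. With the data of the two lemmas, define

$$C:=EH,\qquad \mathcal C_\zeta:=\ker_\zeta C(\sigma),\qquad \zeta\in\mathbb R^m.\tag{3}$$

Since $s$ is scalar, applying $E(\sigma)$ to (2) gives

$$C(\sigma)c+E(1)h=s(\sigma)E(\sigma)w\qquad\text{for all }(w,c)\in\mathcal B.\tag{4}$$

This identity carries the proof. Its right-hand side can be any signal, so fixing it is a regular interconnection. Once it is fixed, $E(\sigma)w$ converges because $s$ is Schur, and then $w$ converges too. We arrive at the main result, which answers problems 1) and 2).

**Theorem IV.4.** Let $\mathcal B\in\mathcal A^{q+k}$. These conditions are equivalent:

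(i) $\mathcal B$ is detectable and $\pi_w(\mathcal B)$ is offset stabilizable;

(ii) some offset stable $\mathcal R\in\mathcal A^q$ is regularly $\mathcal L^k$-implementable;

(iii) some offset stable $\mathcal R\in\mathcal A^q$ is regularly $\mathcal A^k$-implementable.

If they hold, each controller in (3) regularly implements an offset stable reference. In that case, for a constant $\bar w$, a regularly $\mathcal A^k$-implementable, $\bar w$-stable $\mathcal R\in\mathcal A^q$ exists if and only if $\bar w\in\pi_w(\mathcal B)$. One is implemented by $\mathcal C_\zeta$ with

$$\zeta=E(1)\big(s(1)\bar w-h\big).\tag{5}$$

Theorem V.6 of [5] consists of the equivalence of (i) and (ii), together with placement of $\bar w$ when $\mathcal B$ contains a constant trajectory $(\bar w,\bar c)$. Such a $\bar w$ lies in $\pi_w(\mathcal B)$, so Theorem IV.4 contains that result. The running example shows that the placement statement here is strictly more general.

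**Example IV.5 (ctd.).** The controllers (3) are $c(t+1)-c(t)=\zeta$. In closed loop, $(2\sigma-1)w_1=\zeta+1$, so $w\to(\zeta+1,-\zeta-1)$. The linear controller yields the equilibrium $(1,-1)$, and affine controllers yield all other points $(\alpha,-\alpha)$. For those, $c$ is a ramp. This is admissible because, here as in [5], stability is required of $w$ only. $\Box$

## V. Conclusion

We gave a self-contained proof of the stabilization theorem for discrete-time affine behaviors. Detectability provides an observer equation with a scalar denominator, stabilizability provides free coordinates, and the product of the two resulting matrices is a regular stabilizing controller for every value of its offset. The zero offset gives a linear controller, and varying the offset reaches every constant trajectory of the to-be-controlled variables. The argument works on the affine system itself and never has to decide whether a prescribed reference is implementable.

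## Appendix: Proofs

*Proof of Lemma III.1.* Clearing denominators in a rational right inverse of $G$ gives a polynomial matrix $Y$ with $GY=dI$, where $d=d_j\xi^j+\dots+d_r\xi^r$, $0\le j\le r$ and $d_jd_r\ne0$. Let $N$ bound the degrees of the entries of $Y$.

Set $x_+(t)=0$ for $t\le N+r$. The equation $d(\sigma)x_+=e_+$ then holds at all times $t\le N$, and at $t=N+1,N+2,\dots$ we use it to define $x_+(t+r)$. Similarly, set $x_-(t)=0$ for $t>N+j$. The equation $d(\sigma)x_-=e_-$ holds at all times $t>N$, and at $t=N,N-1,\dots$ we use it to define $x_-(t+j)$. The signals $v_\pm:=Y(\sigma)x_\pm$ have the stated properties. ∎

*Proof of Lemma III.2.* (i) Let $\mathcal B\in\mathcal A^n$, with $L$ as in the definition of completeness. Its restriction to $[0,L]$ is a finite-dimensional affine space, so it is described by finitely many affine equations. Imposing these on every window gives $\mathcal B=\ker_\eta R(\sigma)$. Conversely, a nonempty set of this form is affine, shift-invariant and complete, with $L$ any bound on the degree of $R$.

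Multiply the equations by a unimodular matrix that turns $R$ into a block of full row rank followed by zero rows. As $\mathcal B$ is nonempty, the zero rows read $0=0$ and can be dropped. We may thus assume that $R$ has full row rank $p$, its rank being unchanged.

Split the variables into two sets $z',z''$, with corresponding column blocks $R',R''$. If $R''$ has rank $p$, then $z'$ is free by Lemma III.1. Otherwise, $aR''=0$ for a nonzero polynomial row $a$, and $(aR')(\sigma)z'=a(1)\eta$ on $\mathcal B$. Since $aR'\neq0$, the operator $(aR')(\sigma)$ is surjective, so some $z'$ violates this equation and $z'$ is not free. A smallest set of columns of rank $p$ has $p$ elements. Hence $\boldsymbol m(\mathcal B)=n-p$.

(ii) Multiply $R_1(\sigma)w+R_2(\sigma)c=\eta$ by a unimodular matrix that turns $R_2$ into a block of full row rank followed by zero rows. By Lemma III.1, the upper equations can be solved for $c$ whatever $w$ is. The lower equations do not involve $c$, so they describe $\pi_w(\mathcal B)$. Now apply (i).

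(iii) We have $\mathcal B\Join\mathcal C=\ker_{(\eta,\zeta)}G(\sigma)$. If this set is nonempty, then by (i) regularity means $\operatorname{rank}G=\operatorname{rank}R+\operatorname{rank}C$, that is, full row rank of $G$. Full row rank also guarantees nonemptiness, by Lemma III.1. ∎

*Proof of Lemma IV.1.* Take a Smith form $UR_1=SV$. If $S(\sigma)x=0$, then $v:=V^{-1}(\sigma)x$ satisfies $R_1(\sigma)v=0$. For any $(w,c)\in\mathcal B$ we then have $(w+v,c)\in\mathcal B$, so $v\to0$ by detectability, and hence $x\to0$. By the root criterion, each of the $q$ columns of $S$ must therefore have a Schur diagonal entry $s_i$. Put

$$s:=s_1\cdots s_q,\qquad X:=V^{-1}\begin{bmatrix}\operatorname{diag}(s/s_i)&0\end{bmatrix}U.$$

Then $XR_1=sI$. Applying $X(\sigma)$ to the plant equations gives (2), with $H=-XR_2$ and $h=X(1)\eta$. ∎

*Proof of Lemma IV.2.* Let $\mathcal P$ be $w^*$-stabilizable, with $w^*\in\mathcal P$ constant. By Lemma III.2(i), $\mathcal P=\{w:P(\sigma)(w-w^*)=0\}$ for some polynomial matrix $P$. Take a Smith form $UP=SV$, with nonzero diagonal entries $d_1,\dots,d_r$. In the coordinates

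$$(y,u):=V(\sigma)(w-w^*),$$

where $y$ has $r$ components, $\mathcal P$ is described by $d_i(\sigma)y_i=0$ for $i=1,\dots,r$. Let $E$ consist of the last $m:=q-r$ rows of $V$, so that $E(\sigma)w=u+E(1)w^*$.

(i) Taking $y=0$ and any $u$ gives a trajectory $w\in\mathcal P$, which is constant if $u$ is.

(ii) Given $w\in\mathcal P$, choose $\tilde w\in\mathcal P$ that agrees with $w$ on $t\le0$ and tends to $w^*$. Its coordinate $\tilde y$ tends to zero. The signals $y$ and $\tilde y$ agree for all sufficiently negative $t$ and obey the same nonzero scalar recursions, so they are equal. Thus $y\to0$ for every $w\in\mathcal P$. The claim now follows from

$$w-w'=V^{-1}(\sigma)\big(y-y',\ E(\sigma)(w-w')\big).\qquad∎$$

*Proof of Theorem IV.4.* We show (i) ⇒ (ii), along with the remaining assertions, and then (iii) ⇒ (i). The implication (ii) ⇒ (iii) holds because $\mathcal L^k\subseteq\mathcal A^k$.

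(i) ⇒ (ii). By Lemma III.2(ii), $\mathcal P:=\pi_w(\mathcal B)$ lies in $\mathcal A^q$. So Lemmas IV.1 and IV.2 apply, and we have (3) and (4).

*Regularity.* By (4), Lemma IV.2(i) and the surjectivity of $s(\sigma)$, the signal $C(\sigma)c$ ranges over all of $(\mathbb R^m)^{\mathbb Z}$ as $(w,c)$ ranges over $\mathcal B$. Suppose that $aR+b[0\ \ C]=0$ for polynomial rows $a,b$. Then $b(\sigma)C(\sigma)c=-a(1)\eta$ on $\mathcal B$, so the operator $b(\sigma)$ takes only one value. This forces $b=0$, and then $a=0$ because $R$ has full row rank. Hence the matrix (1) has full row rank, and so does $C$. By Lemma III.2(iii), the interconnection with $\mathcal C_\zeta$ is regular for every $\zeta$.

*Stability.* By (4),

$$\mathcal R_\zeta:=\mathcal B\Vert\mathcal C_\zeta=\{w\in\mathcal P:\ s(\sigma)E(\sigma)w=\zeta+E(1)h\}.$$

Since $s(1)\neq0$, Lemma IV.2(i) gives a constant $w_\zeta\in\mathcal R_\zeta$. In particular, $\mathcal R_\zeta\in\mathcal A^q$ by Lemma III.2(i). Every $w\in\mathcal R_\zeta$ satisfies $s(\sigma)E(\sigma)(w-w_\zeta)=0$. The root criterion gives $E(\sigma)(w-w_\zeta)\to0$, and Lemma IV.2(ii) gives $w\to w_\zeta$. Thus $\mathcal R_\zeta$ is offset stable. As $\mathcal C_0\in\mathcal L^k$, this proves (ii).

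*Placement.* If $\bar w\in\mathcal P$ is constant and $\zeta$ is given by (5), then $\bar w\in\mathcal R_\zeta$, so we can take $w_\zeta=\bar w$. Conversely, a $\bar w$-stable implementable reference contains $\bar w$ and is contained in $\mathcal P$.

(iii) ⇒ (i). Let $\mathcal C=\ker_\zeta C(\sigma)$, with $C$ of full row rank, be any controller that regularly implements a $\bar w$-stable reference $\mathcal R$. Then $\bar w\in\mathcal R\subseteq\pi_w(\mathcal B)$, and $(\bar w,c_0)\in\mathcal B\Join\mathcal C$ for some signal $c_0$.

*Detectability.* If $(w_1,c),(w_2,c)\in\mathcal B$, then $R_1(\sigma)(w_1-w_2)=0$, so $(\bar w+w_1-w_2,c_0)\in\mathcal B\Join\mathcal C$. Stability of $\mathcal R$ gives $w_1-w_2\to0$.

*Stabilizability.* Let $z=(w,c)\in\mathcal B$. By regularity, the matrix $G$ in (1) has full row rank. Apply Lemma III.1 to the residual

$$e:=G(\sigma)z-\begin{bmatrix}\eta\\ \zeta\end{bmatrix}=\begin{bmatrix}0\\ C(\sigma)c-\zeta\end{bmatrix}.$$

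The upper block of $e_+$ is zero, so $R(\sigma)v_+=0$. Hence $(\tilde w,\tilde c):=z-v_+$ lies in $\mathcal B$, and it agrees with $z$ on $t\le0$. For large $t$ it agrees with $z-v_+-v_-$, which has zero residual and therefore lies in $\mathcal B\Join\mathcal C$. It follows that $\tilde w\to\bar w$, so $\pi_w(\mathcal B)$ is $\bar w$-stabilizable. ∎
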